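\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=1.2in, right=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Property}[Theorem]{Property}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eff}{\operatorname{eff}}

\title{\textbf{Bounds and Constructions of Spanning Bipartite\\ Block Designs with Doubly Logarithmic Excess}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spanning bipartite block design (SBBD) on $K_{v,v}$ that estimates all basic contrasts has more than $(v-1)^2$ blocks. We call the surplus its excess. The regular SBBDs of Chisaki, Fuji-Hara and Miyamoto, for prime powers $v$, have excess $v-1$.
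For infinitely many $v$, none of them a prime power, we construct an SBBD with excess $O(\log\log v\cdot\log\log\log v)$. Its blocks are regular graphs of several degrees, and its A-efficiency among all $(0,1)$-designs of the same size is at least $1-1/v$.
We also prove that every SBBD on $K_{v,v}$ with efficiency at least $1-1/v$ has excess at least $(1-o(1))\log_2\log_2 v$. At this efficiency, the construction is therefore best possible up to a triply logarithmic factor.
\\[0.3cm]
\textbf{Keywords.} spanning bipartite block design, Fisher-type bound, A-efficiency, Hadamard matrix, orthogonal Latin squares, sums of squares of divisors
\\[0.3cm]
\textbf{AMS classification.} 05B05, 05B20, 62K05, 62K10
\end{abstract}

\section{Introduction}

Suppose that an unknown effect $\tau_{ij}$ is attached to each edge of $K_{v,v}=(V_1,V_2\,;E)$, $v\ge2$, and that one observation measures the total effect of a chosen subgraph. With $N$ observations the model is
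\begin{equation}\label{model}
\mathbf y=X\boldsymbol\tau+\boldsymbol\epsilon,\qquad
\sum_{j}\tau_{ij}=0\ \ (i\in V_1),\qquad \sum_{i}\tau_{ij}=0\ \ (j\in V_2),
\end{equation}
where $X$ is an $N\times v^2$ $(0,1)$-matrix and the errors are uncorrelated with variance $\sigma^2$. There are $(v-1)^2$ free parameters.

Chisaki, Fuji-Hara and Miyamoto \cite{CFM} introduced spanning bipartite block designs (SBBDs) for this model. For a prime power $v$, they combined a symmetric BIBD with an ordered design to obtain an SBBD with $v(v-1)$ blocks, A-optimum in a class of designs with regular blocks of one degree. A rank argument gives only $N\ge (v-1)^2+1$. We ask how small the \emph{excess}
\[
t=N-(v-1)^2
\]
can be.

SBBDs with a constant block size are rectangular designs in the sense of Vartak \cite{Vartak}, and many constructions of these are collected in \cite{SS}. The difference matrix construction of \cite{CFM2} gives $v^2$ blocks on $K_{v,v}$. We know of no published design on $K_{v,v}$ with excess below $v-1$. The frequency squares that Federer \cite{Federer} obtained from Hadamard matrices estimate all effects in $(v-1)^2$ runs, but they do not replicate the edges equally and do not form an SBBD.

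Let $t(v)$ be the least excess of an SBBD on $K_{v,v}$ whose efficiency (Definition \ref{def:eff}) is at least $1-1/v$. We prove that
\begin{align*}
t(v)&\ge(1-o(1))\log_2\log_2v &&\text{as } v\to\infty,\\
t(v)&=O(\log\log v\cdot\log\log\log v)&&\text{for infinitely many } v.
\end{align*}
The blocks of our designs are regular but have several different degrees. So the designs lie outside the class considered in \cite{CFM}, and we compare them with all $(0,1)$-designs instead.

Section 2 recalls the definition of an SBBD. Section 3 defines efficiency and proves the lower bound. Section 4 gives the construction. It assembles an SBBD from an expression of $v^2-2v$ as a sum of squares of divisors of $v$, and then finds orders $v$ for which very few squares suffice. Section 5 comments on deep learning and on what remains open.

\section{Spanning Bipartite Block Design}

\begin{Definition}(SBBD, \cite{CFM})
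A collection of $N$ subgraphs of $K_{v,v}$, called blocks, is an SBBD$(v,v,N\,;\Lambda)$ with $\Lambda=(\mu,\lambda_{12},\lambda_{21},\lambda_{22})$ if
\begin{enumerate}
\item[(i)] no block leaves a vertex uncovered,
\item[(ii)] every edge lies in $\mu$ blocks,
\item[(iii)] two distinct edges lie together in $\lambda_{12}$, $\lambda_{21}$ or $\lambda_{22}$ blocks according as they meet in $V_1$, meet in $V_2$, or are disjoint.
\end{enumerate}
\end{Definition}

The rows of the design matrix $X$ are the incidence vectors of the blocks. Put
\[
\Pi=\Bigl(I_v-\frac1vJ_v\Bigr)\otimes\Bigl(I_v-\frac1vJ_v\Bigr).
\]
This is the orthogonal projection onto the \emph{contrast space}, which consists of the functions on $V_1\times V_2$ with zero row and column sums. By \cite[Section 3.1]{CFM}, the information matrix $X^\top X$ has the eigenvalue
\[
\alpha=\mu-\lambda_{12}-\lambda_{21}+\lambda_{22}
\]
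on the contrast space. On the zero-sum functions of the row alone and of the column alone it has the eigenvalues
\[
\beta=\alpha+v(\lambda_{12}-\lambda_{22}),\qquad \gamma=\alpha+v(\lambda_{21}-\lambda_{22}),
\]
each with multiplicity $v-1$. The remaining eigenvector is the all-one vector $\one$, whose eigenvalue is positive.

We always assume $\alpha>0$. Then every basic contrast is estimated with variance $\sigma^2/\alpha$, and $N\ge\operatorname{rank}X$ gives $t\ge1$.

\begin{Example}\label{ex:4}
Let $V_1=V_2=\F_4$. The twelve graphs $\{(x,y):y\ne ax+b\}$ with $a\neq0$ form an SBBD with $\Lambda=(9,6,6,7)$. Here $\alpha=4$, $\beta=\gamma=0$ and $t=3$.
\end{Example}

\section{Optimality}

\subsection{Efficiency}

Let $X$ be any $N\times v^2$ $(0,1)$-matrix. Each row $x$ satisfies $\|\Pi x\|^2=\|\Pi(x-\frac12\one)\|^2\le v^2/4$. Hence $\operatorname{tr}(\Pi X^\top X\Pi)\le Nv^2/4$. By the inequality of harmonic and arithmetic means, the average variance of the basic contrasts in model (\ref{model}) is at least $4(v-1)^2\sigma^2/(Nv^2)$.

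\begin{Definition}\label{def:eff}
The \emph{efficiency} of an SBBD is the ratio of this bound to its variance:
\[
\eff=\frac{4\alpha(v-1)^2}{Nv^2}.
\]
\end{Definition}

Thus $\eff$ is a lower bound for the A-efficiency among all $(0,1)$-designs with $N$ runs. If all blocks are $k$-regular, as in the designs of \cite{CFM} from symmetric BIBDs, then $\eff=4k(v-k)/v^2$. In particular, the collection of all $\lceil v/2\rceil$-regular spanning subgraphs shows that $t(v)$ is defined for every $v$.

\subsection{A lower bound on the excess}

The last step of the next proof is a lattice analogue of the classical bound for the denominators of unit fractions with sum $1$, see \cite{Curtiss}.

\begin{Theorem}\label{thm:lower}
If an SBBD on $K_{v,v}$ has excess $t$ and $\eff\ge1-1/v$, then
\[
v<16\,(2t)^{2^t-1}.
\]
Consequently $t(v)\ge(1-o(1))\log_2\log_2v$.
\end{Theorem}

\begin{proof}
The claim is clear if $t\ge v-2$, so let $t<v-2$. Then $\beta=\gamma=0$, since otherwise $\operatorname{rank}X\ge(v-1)^2+v$. Hence every block $B$ is regular, say of degree $k_B$, and $\alpha=v(\lambda_{22}-\lambda_{12})$ is a multiple of $v$. The assumption on $\eff$ gives $4\alpha>v^2-v$, and so $4\alpha\ge v^2$.

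Put $Q=\alpha I_N-X\Pi X^\top$. As $\Pi X^\top X\Pi=\alpha\Pi$, the matrix $Q/\alpha$ is an orthogonal projection of rank $t$. As $X^\top\one=\mu\one$, we have $Q\one=\alpha\one$. The $(B,B')$-entry of $X\Pi X^\top$ is $|B\cap B'|-k_Bk_{B'}$, so $Q$ is an integer matrix. Taking traces,
\[
\alpha t=\sum_B\bigl(\alpha-k_B(v-k_B)\bigr)\ge N(\alpha-v^2/4).
\]
If $4\alpha\ge v^2+v$, this yields $t\ge N/(v+1)$, that is, $t\ge(v-1)^2/v>v-2$. Therefore $\alpha=v^2/4$.

Let $z_B$ be the $B$-th column of $\alpha^{-1/2}Q$, and let $u=\alpha^{-1/2}\one$. These vectors lie in the $t$-dimensional column space of $Q$, and the $z_B$ have Gram matrix $Q$. For $d$ in that space,
\[
\langle u,z_B\rangle=1,\quad \sum_Bz_B=\alpha u,\quad \sum_B\langle d,z_B\rangle^2=\alpha\|d\|^2,\quad \sum_B\|z_B\|^2=\alpha t .
\]
Moreover $\|u\|^2=4N/v^2$ lies strictly between $4-8/v$ and $4$.

We select linearly independent vectors $z_B$ one at a time. Suppose $i$ of them have been selected, with span $U_i$, Gram matrix $Q_i$ and $\Delta_i=\det Q_i$, where $\Delta_0=1$. Suppose also that $\Delta_i\le v/16$. The projection $u_i$ of $u$ onto $U_i$ has $\|u_i\|^2=\one^\top Q_i^{-1}\one$. This is a multiple of $1/\Delta_i$ and is less than $4$. So $d=u-u_i$ satisfies
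\[
\|d\|^2\ge\frac1{\Delta_i}-\frac8v\ge\frac1{2\Delta_i}.
\]
Let $n$ be the number of blocks with $z_B\notin U_i$. By the Cauchy--Schwarz inequality,
\[
\alpha\|d\|^2=\alpha\langle d,u\rangle=\sum_{z_B\notin U_i}\langle d,z_B\rangle\le\sqrt{n\alpha\|d\|^2}.
\]
Hence $n\ge\alpha/(2\Delta_i)$, and some $z_B\notin U_i$ has $\|z_B\|^2\le\alpha t/n\le2t\Delta_i$. Selecting it gives $2t\Delta_{i+1}\le(2t\Delta_i)^2$.

At most $t$ vectors can be selected. So for some $i\le t$ we have $v/16<\Delta_i\le(2t)^{2^i-1}$.
\end{proof}

\section{Constructions of SBBD}

Apart from the prime number theorem, we use two published results. A \emph{Hadamard order} is the order of a Hadamard matrix, with $1$ and $2$ included. Products of Hadamard orders are Hadamard orders.

\begin{Property}[Seberry Wallis \cite{Seberry}]\label{pr:had}
If $n>3$ and $c>2\log_2(n-3)$ are integers, then $2^cn$ is a Hadamard order.
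\end{Property}

\begin{Property}[Brun's sieve, {\cite[Chapter 2]{HR}}]\label{pr:sieve}
There is an absolute constant $C$ with the following property. If $z\ge2$ and at most $\min(3,p-1)$ residue classes are forbidden modulo each prime $p\le z$, then some positive integer $y\le z^C$ avoids all forbidden classes.
\end{Property}

\subsection{A construction using systems of signs}

For real functions on a finite set we use the inner product $\langle f,g\rangle=\text{mean of }fg$. A \emph{factor} with $n$ levels is a map $\phi$ that takes $n$ values equally often. Two factors are \emph{independent} if all pairs of their levels occur equally often. We write $\cF(\phi)$ for the space of functions of $\phi$, and $\cF_0(\phi)$ for those of mean zero.

\begin{Definition}
A \emph{sign basis} is an orthonormal basis consisting of $\pm1$-valued functions, and a space is \emph{flat} if it has one. An \emph{$h$-system} is a set of $h^2$ orthonormal $\pm1$-valued functions whose sum is the constant $h$. A space is \emph{$h$-good} if it has a sign basis containing an $h$-system.
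\end{Definition}

If the number of levels of $\phi$ is a Hadamard order, then $\cF(\phi)$ and $\cF_0(\phi)$ are flat. If the number of points on each level is also a Hadamard order, we call $\phi$ a \emph{Hadamard factor}. A Kronecker product of normalized Hadamard matrices then shows that $\cF(\phi)^\perp$ is flat as well.

\begin{Lemma}\label{lem:design}
Suppose that the contrast space is an orthogonal sum $\cW_1\oplus\dots\oplus\cW_t$, and that each $\R\one\oplus\cW_b$ is spanned by an $h_b$-system. Then the graphs $\{e\in E:f(e)=1\}$, where $f$ runs through these systems, are regular and form an SBBD with excess $t$ and $\alpha=v^2/4$.
\end{Lemma}

\begin{proof}
There are $N=(v-1)^2+t$ functions. A member of the $b$-th system has mean $1/h_b$, so it is the constant $1/h_b$ plus a contrast. Its graph is therefore regular of degree $\frac v2(1+1/h_b)>0$. For edges $e,e'$ we have
\[
4(X^\top X)_{ee'}=\sum_f(1+f(e))(1+f(e'))=N+2\sum_bh_b+t+v^2\Pi_{ee'} .
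\]
This gives conditions (ii) and (iii), and $\alpha=v^2/4$.
\end{proof}

Example \ref{ex:4} consists of three $2$-systems. To produce large systems we use the next lemma. It adapts the method behind the regular Hadamard matrices of Goethals and Seidel \cite{GS} and Kharaghani \cite{Kh}, and the difference sets of McFarland \cite{McF}.

\begin{Lemma}\label{lem:paste}
Let a set be split into $r$ parts of equal size, where $r$ is a Hadamard order. On each part let an $h$-good space be given, all of the same dimension $d\ge rh^2$. Then their direct sum is $rh$-good.
\end{Lemma}

\begin{proof}
Write the sign basis for the $j$-th part, extended by zero, as the $j$-th column of a $d\times r$ array $(f_{ij})$. Order each column so that each of the first $rh^2$ rows contains exactly one member of the given $h$-systems.

For each row $i$ take a Hadamard matrix $(a_{sj})$ of order $r$, and form the $r$ functions $\sum_ja_{sj}f_{ij}$. All these functions together are a sign basis of the direct sum. If $f_{ij}$ is a member of a system, normalize the matrix for row $i$ so that its $j$-th column is all ones. The $r$ functions from that row then sum to $rf_{ij}$. So the $r^2h^2$ functions from the first $rh^2$ rows sum to $rh$.
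\end{proof}

\subsection{Orthogonal factors with a flat complement}

We shall need $h$-systems for which $h$ has a prescribed odd part. The odd parts come from orthogonal Latin squares, and we must fill the space that these squares leave unused with $\pm1$-valued functions.

\begin{Lemma}\label{lem:prime}
Let $p\ge5$ be a prime, let $r$ be the power of $2$ with $p^4<r<2p^4$, and put $w_p=pr^3$. On a set of $w_p^2$ points there are pairwise independent Hadamard factors $\Phi_0,\dots,\Phi_{2p+1}$ such that
\begin{itemize}
\item $\Phi_i$ has $w_p$ levels for $i\le p$, and $w_p/p$ levels for $i>p$,
\item the orthogonal complement of $\sum_i\cF(\Phi_i)$ is flat.
\end{itemize}
\end{Lemma}

\begin{proof}
By Property \ref{pr:had}, the numbers $r$, $pr$ and $p^2r$ are Hadamard orders. Choose pairwise non-proportional linear forms
\[
\phi_0,\dots,\phi_p\text{ on }\F_p^2,\qquad \psi_0,\dots,\psi_{2p+1}\text{ on }\F_r^2,\qquad \theta,\theta_0,\dots,\theta_{2p+1}\text{ on }\F_{r^2}^2,
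\]
and let $\phi_i$ be constant for $i>p$. Put $S=\F_p^2\times\F_r^2$, and define $\Phi_i=(\phi_i,\psi_i,\theta_i)$ on $S\times\F_{r^2}^2$. Only the last assertion needs proof.

Decompose the space of all functions as $\bigoplus_\chi\R^S\chi$, where $\chi$ runs through the additive characters of $\F_{r^2}^2$. These characters are $\pm1$-valued, and $\sum_i\cF(\Phi_i)$ is the sum of its components in this decomposition. If $\chi$ is not a function of $\theta$, the component is either $0$ or $\cF(\phi_i,\psi_i)\chi$ for a single $i$. Since $(\phi_i,\psi_i)$ is a Hadamard factor on $S$, its complement in $\R^S\chi$ is flat.

Write $\theta=(u,u')$, where $u$ and $u'$ have $r$ levels each, and put $\mathcal M=\sum_i\cF(\phi_i,\psi_i)$. What remains is the complement of $\mathcal M$ in $\R^S\otimes\cF(u,u')$. The space $\mathcal M$ is the orthogonal sum of $\R\one$ and the spaces $\cF_0(\phi_i,\psi_i)$, so it is flat. Hence $\mathcal M\otimes\cF_0(u)$ is flat, and it suffices to treat the complement of $\mathcal M\otimes\cF(u)$.

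Decompose again, now by the characters $\zeta$ of $\F_r^2$. The $\zeta$-component of $\R^S\otimes\cF(u,u')$ is a copy of the flat space of all functions on $\F_p^2\times\F_{r^2}$. The $\zeta$-component of $\mathcal M\otimes\cF(u)$ is $0$ or $\cF(\phi,u)\zeta$. Here $\phi=\phi_i$ if $\zeta\ne1$ is a function of $\psi_i$. If $\zeta=1$, then $\phi$ is the identity map of $\F_p^2$, because $\cF(\phi_0),\dots,\cF(\phi_p)$ span all functions on $\F_p^2$. In each case both the number of levels of $(\phi,u)$ and the size of a level are among $r,pr,p^2r$. So $(\phi,u)$ is a Hadamard factor, and the complement is flat.
\end{proof}

\begin{Corollary}\label{cor:base}
Let $q\ge16$, let $m>1$ have no prime factor below $q$, and let $e_1,\dots,e_{q-2}$ be divisors of $m$. There are a number $w=2^cm\le m^{15}$ and a sign basis $H$ of all functions on a $w\times w$ array, with subsets $I',I'',I_1,\dots,I_{q-2}$ such that
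\begin{itemize}
\item any two of these subsets meet exactly in $\{\one\}$,
\item $I'$ spans the functions of the row, and $I''$ spans the functions of the column,
\item $I_b$ spans $\cF(\Theta_b)$ for a Hadamard factor $\Theta_b$ with $n_b=2^ce_b$ levels.
\end{itemize}
\end{Corollary}

\begin{proof}
Apply Lemma \ref{lem:prime} to each prime factor $p$ of $m$, counted with multiplicity, and note that $w_p<p^{15}$. Join $\one$, sign bases of the spaces $\cF_0(\Phi_i)$ and a sign basis of the complement. Use $\Phi_0$ as the row and $\Phi_p$ as the column. For the index $b$, use $\Phi_b$ if this copy of $p$ is counted in $e_b$, and $\Phi_{p+b}$ otherwise. Now take the Kronecker product over all the prime factors.
\end{proof}

\subsection{A construction using squares of divisors}

Keep the notation of Corollary \ref{cor:base}. Let $S$ be the $w\times w$ array, and let $G$ be the character group, written additively, of an elementary abelian $2$-group $G^*$. We identify $(f,g)\in H\times G$ with the function $f\otimes g$. Then $H\times G$ is a sign basis on $S\times G^*$, and $G$ acts on it by translating the second coordinate.

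\begin{Lemma}\label{lem:piece}
Let $A$ be a subgroup of $G$, let $0\ne d\in A$ and $g\in G\setminus A$, and put $h=n_b|A|$. Let $T\subseteq H\times G$ be a $d$-invariant set of size $h^2$. Suppose that $T$ has an $A$-invariant subset $T'$ with $|T'|\ge h^2/2$ which contains $I_b\times A$ and $H\times(g+A)$. Then the span of $T$ is spanned by an $h$-system.
\end{Lemma}

\begin{proof}
The values of the characters in $A$ split $S\times G^*$ into $|A|$ equal parts. On one part, basis functions in the same $A$-orbit agree up to sign, and those in different orbits are orthogonal. The span of an $A$-invariant set is the direct sum of its restrictions to the parts. The same holds for the two halves defined by $d$. We apply Lemma \ref{lem:paste} three times.

On one part, $I_b\times A$ and $H\times(g+A)$ span $\cF(\Theta_b)\oplus\R^Sg$. This is a direct sum over the $n_b$ levels of $\Theta_b$. Each summand has dimension $1+w^2/n_b\ge n_b$. It is $1$-good, because $w^2/n_b$ is a Hadamard order and $g$ has mean zero on the part. So the sum is $n_b$-good. Adding the other orbits in $T'$, we see that $T'$ spans an $n_b$-good space on each part, of dimension $|T'|/|A|\ge(|A|/2)\,n_b^2$.

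Each half consists of $|A|/2$ parts, so $T'$ spans an $(h/2)$-good space on it. Hence $T$ spans an $(h/2)$-good space of dimension $2(h/2)^2$ on each half. Therefore the span of $T$ is $h$-good. Its dimension is $h^2$, which proves the lemma.
\end{proof}

\begin{Theorem}\label{thm:pack}
Let $q\ge16$ be a power of $4$. Let $v=2^\nu m$, where $m>1$ has no prime factor below $q$. Suppose that
\[
v^2-2v=h_1^2+\dots+h_{q-2}^2,
\]
where each $h_b$ divides $v/8$ and is divisible by a power of $2$ that is at least $m^{50}$. Then there is an SBBD on $K_{v,v}$ with regular blocks, excess $q-1$ and $\alpha=v^2/4$.
\end{Theorem}

\begin{proof}
Let $h_1\ge h_2\ge\cdots$. Since $h_b\le v/8$, we have $h_b^2\ge v^2/(2q)$ for $b\le5$. Apply Corollary \ref{cor:base} with $e_b$ the odd part of $h_b$. Then $a_b=h_b/n_b$ is a power of $2$, and
\begin{equation}\label{eq:a}
8qw^2\le m^{35}\le a_b\le \frac{v}{8w}.
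\end{equation}

\emph{Step 1: coordinates.}
Let $K$ be the field with $v/(wq)\ge q$ elements. Put $U=\F_q^2$ and $G=U\oplus K^2$. Name the $q+1$ lines of $U$ through $0$ as $P',P'',P_1,\dots,P_{q-1}$, where $P'=\F_q\times\{0\}$ and $P''=\{0\}\times\F_q$. Choose $0\ne d_b\in P_b$. For a fixed $\omega\in\F_q\setminus\F_4$ we may arrange that
\[
d_1=(1,1),\quad d_2=(1,\omega),\quad d_3=(1,\omega+1),\quad d_4=(\omega,1),\quad d_5=(\omega+1,1),
\]
since these vectors lie on five different lines. Let $\bar P',\bar P'',\bar P_1,\dots,\bar P_{q-2}$ be distinct lines of $K^2$ through $0$.

Then $G$ is the direct sum of $G'=P'\oplus\bar P'$ and $G''=P''\oplus\bar P''$, each of order $v/w$. So we can identify $S\times G^*$ with $V_1\times V_2$ in such a way that $I'\times G'$ spans the functions of the row and $I''\times G''$ spans the functions of the column. We call these two sets the \emph{axes}. The rest of $H\times G$ is a basis of the contrast space.

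We shall partition that basis into sets $T_b\setminus\{(\one,0)\}$, $1\le b\le q-1$, where each $T_b$ contains $(\one,0)$ and has the same span as a system. Lemma \ref{lem:design} then finishes the proof.

A \emph{cell} is a set $\{f\}\times(g+U)$, labelled by $(f,g)\in H\times K^2$. From the \emph{central cell} $(\one,0)$ give $\{\one\}\times P_b$ to $T_b$, for every $b$. The set $T_{q-1}$ receives nothing else. It spans the functions of a factor with $q$ levels, and the rows of a Kronecker power of $J_4-2I_4$ give a $\sqrt q$-system for it. From now on $b\le q-2$.

\emph{Step 2: reserved cells.}
Fix a subgroup $Z$ of index $4$ in $K^2$. By (\ref{eq:a}), $|\bar P_b\cap Z|\ge|K|/4\ge2a_b/q$. So $\bar P_b\cap Z$ contains a subgroup $L_b$ of order $a_b/q$ and an element $g_b\notin L_b$. Put $A_b=P_b\oplus L_b$, so that $h_b=n_b|A_b|$. Give to $T_b$
\begin{enumerate}
\item[(a)] the non-central cells labelled by $I_b\times L_b$ or by $H\times(g_b+L_b)$;
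\item[(b)] an $L_b$-invariant family of cells with $h_b^2/2$ elements in all, labelled by pairs $(f,g)$ with $f\notin I'\cup I''$ and $g\notin Z$.
\end{enumerate}
The cells in (a) are distinct for different $b$ and miss the axes. For $g\ne0$ this is because the lines of $K^2$ are distinct. For $g=0$ it is because $I',I'',I_1,\dots,I_{q-2}$ meet pairwise only in $\one$.

The cells in (b) miss the axes and the cells in (a). The size $h_b^2/2$ is a multiple of $|U\oplus L_b|=qa_b$. Each $f$ offers $\frac34(v/w)^2$ elements. So different $b$ can use different $f$: this takes at most $\frac23w^2+q$ functions $f$, and $(w-1)^2$ are available.

Now $T_b$ contains a subset $T'$ as required in Lemma \ref{lem:piece}, and by (\ref{eq:a})
\[
|T_b|\le 2w^2qa_b+h_b^2/2\le\tfrac34h_b^2 .
\]
It remains to enlarge each $T_b$ to size $h_b^2$ while keeping it $d_b$-invariant.

\emph{Step 3: cells meeting an axis.}
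There are $v/q-1$ non-central cells that meet $I'\times G'$. Each is a copy of $\F_q^2$ in which the axis occupies $\F_q\times\{0\}$. Let $x$ run through representatives of the cosets of $\{0,1\}$ in $\F_q$. Give the pairs $\{(x,1),(x+1,\omega+1)\}$ to $T_2$, and the pairs $\{(x,\omega),(x+1,1)\}$ to $T_3$. Their differences are $d_2$ and $d_3$.

What is left of the cell consists of the pairs $\{(x+1,\omega),(x,\omega+1)\}$ and all points whose second coordinate is not $0,1,\omega$ or $\omega+1$. This set is $d_1$-invariant. Treat the other axis in the same way, interchanging the coordinates and using $T_4,T_5$. Each of $T_2,\dots,T_5$ gains $v-q\le h_b^2/4$ elements.

\emph{Step 4: the remaining cells.}
For each $b\ge2$, the number $h_b^2-|T_b|$ is a non-negative multiple of $4$. Enlarge $T_b$ to size $h_b^2$ by adding untouched cells, and finally some cosets of $\langle d_1,d_b\rangle$ inside one more untouched cell. Untouched cells never run out, because the touched cells contain at most
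\[
2vq+\tfrac34h_1^2+\sum_{b\ge2}h_b^2+q^3\le v^2-\frac{v^2}{8q}+2vq+q^3<v^2
\]
elements.

Give to $T_1$ everything that is still unassigned and lies on neither axis. This set is $d_1$-invariant. Counting $H\times G$, we get
\[
v^2=(2v-1)+(q-1)+\sum_{b=1}^{q-2}(|T_b|-1).
\]
So $\sum_{b\le q-2}|T_b|=v^2-2v$, and hence $|T_1|=h_1^2$. Lemma \ref{lem:piece} now applies to every $T_b$ with $b\le q-2$.
\end{proof}

\subsection{Short sums of squares of divisors}

Representing integers by few divisors of one number is a problem of Erd\H{o}s connected with Egyptian fractions, see Vose \cite{Vose} and the recent papers \cite{BvD,OAI}. The plan of covering residue classes by short sums of divisors and then dividing by the modulus comes from work on that problem, and the bilinear estimate below is Vinogradov's. We need squares of divisors and no small odd prime factors, so we give full proofs.

Let $k$ be a large integer. All implied constants are absolute. Call an integer \emph{rough} if it has no prime factor up to $z=k^{10}$. Choose a prime $M_0$ between $2^k$ and $2^{k+1}$, and define
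\[
M_{i+1}=(2y_iM_i)^2+1\qquad(0\le i<k).
\]
Here $y_i\le z^C$ is chosen so that $y_i$ and $M_{i+1}$ are rough. Property \ref{pr:sieve} allows this, since one class is forbidden modulo $2$, one modulo $3$, and at most three modulo any other prime. From $M_i^2\le M_{i+1}\le5z^{2C}M_i^2$ we get
\[
k2^i\le\log_2M_i\le2k2^i .
\]
For $0\le i\le k$ put
\[
s_i=\Bigl\lceil\frac{k-i}2\Bigr\rceil+4,\qquad \ell_i=\Bigl\lceil\frac{16k2^i}{s_i}\Bigr\rceil,\qquad Y_i=2^{125k\ell_i},\qquad P=2^{30k}.
\]

\begin{Lemma}\label{lem:cover}
For $0\le i\le k$ there is a product $\Gamma_i$ of $24\ell_i2^{s_i}$ primes from $(P,2P]$, not necessarily distinct, with the following property. Every residue class modulo $M_i^2$ contains a sum of twelve squares of divisors of $\Gamma_i$ that is at most $Y_i$.
\end{Lemma}

\begin{proof}
Write $s=s_i$ and $\ell=\ell_i$. At least $P/(30k)$ primes in $(P,2P]$ do not divide $M_i$. Fill an $\ell\times2^s$ table with independent uniformly random primes of this kind. A \emph{sample} from the table is the product of one uniformly chosen entry from each row.

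Let $R>1$ divide $M_i^2$. Then $R$ is rough and $z<R\le2^{4k2^i}$. We claim that two independent samples $x,x'$ from the same random table satisfy
\begin{equation}\label{eq:coll}
\Pr\bigl(x^2\equiv x'^2\bmod R\bigr)\le R^{-3/4}.
\end{equation}
The probability that they use the same position in more than $\ell/2$ rows is at most $2^{\ell-s\ell/2}\le2^{-s\ell/4}\le1/R$. Otherwise, put $a=\lceil\log R/\log P\rceil\le2^i\le\ell/2$, and fix $a$ rows in which the positions differ. Condition on all entries except the $a$ entries that $x$ uses in these rows.

The congruence confines the product of these $a$ primes to at most $2^\rho$ classes modulo $R$, where $\rho$ is the number of distinct prime factors of $R$. Each class contains at most $2(2P)^a/R$ positive integers up to $(2P)^a$, and each integer comes from at most $a!$ tuples of primes. So the conditional probability is at most
\[
2^{\rho+1}(60ka)^a/R .
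\]
Here $2^\rho\le R^{1/\log_2z}$. If $a=1$, then $60k\le60R^{1/10}$. If $a\ge2$, then $(60ka)^a\le P^{a/15}\le R^{2/15}$. This proves (\ref{eq:coll}) for large $k$.

Now take $24$ independent tables, and let $\Gamma_i$ be the product of all their entries. Draw one sample $x_n$ from each table, and put
\[
\xi=(x_1x_2)^2+(x_3x_4)^2+\dots+(x_{23}x_{24})^2\le12(2P)^{4\ell}\le Y_i .
\]
For fixed tables let $f_n$ be the distribution of $x_n^2$ modulo $R$. Let $\chi$ be an additive character modulo $M_i^2$ of order $R$. The matrix $R^{-1/2}(\chi(ab))_{a,b\bmod R}$ is unitary, so
\[
\Bigl|\sum_{a,b\bmod R}f_1(a)f_2(b)\chi(ab)\Bigr|\le\Bigl(R\sum_af_1(a)^2\sum_bf_2(b)^2\Bigr)^{1/2}.
\]
By (\ref{eq:coll}), the right side has mean at most $R^{-1/4}$ over the tables. The twelve pairs of tables are independent, so the Fourier coefficient of $\xi$ at $\chi$ has mean absolute value at most $R^{-3}$.

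There are fewer than $R$ characters of order $R$, and $\sum_{R>z}R^{-2}<1$. So for some choice of tables the absolute values of all non-trivial Fourier coefficients sum to less than $1$. By Fourier inversion, $\xi$ then takes every value modulo $M_i^2$.
\end{proof}

\begin{Lemma}\label{lem:short}
There are integers $D$ and $\Gamma$ such that $D\Gamma=2^{2000k}m$ with $m$ rough, $\log_2\Gamma\ge k^22^k$, $\log(D\Gamma)=O(k^22^k)$, and
\begin{enumerate}
\item[(1)] $D^2-1$ is a sum of $O(k\log k)$ squares of divisors of $D$;
\item[(2)] every integer $0\le n<\Gamma^2$ is a sum of $O(k\log k)$ squares of divisors of $D\Gamma$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $\Gamma=\Gamma_0\cdots\Gamma_k$. The number $\Gamma_i$ has $O(k2^{(k+i)/2})$ prime factors, and $\Gamma_k$ has at least $k2^k$. So $k^22^k\le\log_2\Gamma=O(k^22^k)$.

Put $Y_{k+1}=\Gamma^2$ and $r_i=1+\lceil\log Y_{i+1}/\log M_i\rceil$ for $0\le i\le k$. Then $2\le r_i=O(k/s_i)$. In particular $r_0=O(1)$ and $\sum_ir_i=O(k\log k)$. Define
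\[
D=2^{2000k}\prod_{i<k}y_i^2\prod_{i\le k}M_i^{r_i}.
\]
Then $\log D=O(k^22^k)$, and the odd part of $D\Gamma$ is rough.

(1) We build $D$ by multiplying in one factor $F$ at a time, using
\[
(D'F)^2-1=F^2(D'^2-1)+(F^2-1).
\]
The cost of $F$ is the number of squares of divisors of $D'$ needed for $F^2-1$. Expansion in base $4$ shows that the initial value $D'=2^{2000k}$ needs $O(k)$ squares, that each factor $y_i$ costs $O(\log k)$, and that each factor $M_0$ costs $O(k)$. Then insert the factors $M_1,\dots,M_k$ in increasing order. Each costs three squares, because
\[
M_{i+1}^2-1=(2y_iM_i)^4+2(2y_iM_i)^2
\]
and $(2y_iM_i)^2$ already divides $D'$. The total is $O(k\log k)$.

(2) For $i=k,k-1,\dots,0$ do the following. While $n\ge Y_i$, subtract from $n$ the sum in its residue class given by Lemma \ref{lem:cover}, and divide by $M_i^2$. Stage $i$ begins with $0\le n<Y_{i+1}$, so it ends with $0\le n<Y_i$ after at most $r_i$ steps. At the end $n<Y_0\le4^{2000k}$, and we expand $n$ in base $4$. Undoing the divisions expresses the original number by at most $12\sum_ir_i+6000k$ squares of divisors of $D\Gamma$.
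\end{proof}

\begin{Theorem}\label{thm:main}
For infinitely many $v$, none of them a prime power, there is an SBBD on $K_{v,v}$ with
\[
N=(v-1)^2+O(\log\log v\cdot\log\log\log v)
\]
blocks, each a regular graph, and with $\alpha=v^2/4$. Its efficiency is $(v-1)^2/N\ge1-1/v$.
\end{Theorem}

\begin{proof}
For large $k$ take $D,\Gamma,m$ from Lemma \ref{lem:short}. Let $F$ be the largest power of $2$ not exceeding $\Gamma$. Since $\log m=O(\log\Gamma)$, there is an absolute constant integer $j$ with $F^j\ge m^{51}$. Put
\[
W=D\Gamma F^{j+1},\qquad v=8F'W,
\]
where $F'\in\{F^j,2F^j\}$ is chosen so that $v\equiv1\pmod3$. The odd part of $v$ is $m$. We have
\[
\frac{v^2-2v}{64F'^2}=(D^2-1)(\Gamma F^{j+1})^2+\Bigl(\Gamma^2F^{2j+2}-\frac{W}{4F'}\Bigr).
\]
The number $W/(4F')$ is a positive integer, and it is at most $D\Gamma F\le m^2F\le F^{j+1}$. So the last bracket can be written as $\sum_{l=0}^{j+1}n_lF^{2l}$ with integers $0\le n_l<\Gamma^2$. By Lemma \ref{lem:short}, the right side is a sum of $O(k\log k)$ squares of divisors of $W$. Hence $v^2-2v$ is a sum of $T=O(k\log k)$ squares $h^2$, where $F'$ divides $h$ and $h$ divides $v/8$.

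Every such square is $1$ modulo $3$, so $T\equiv v^2-2v\equiv2\pmod3$. Let $q$ be the least power of $4$ with $q\ge\max(16,T+2)$. Then $q-2-T$ is a multiple of $3$. Replacing a term $h^2$ by four terms $(h/2)^2$ adds three terms, so fewer than $q$ replacements give exactly $q-2$ terms.

As $q=O(k\log k)$, we have $q<z$ and $2^q\le m$. So $m$ has no prime factor below $q$, and every $h$ is still divisible by $F'/2^q\ge m^{50}$. Theorem \ref{thm:pack} gives an SBBD with excess $q-1=O(k\log k)$. Finally $k\le\log_2\log_2v$, and $(v-1)^2/N\ge1-1/v$ because $q\le v$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:main} together determine the smallest possible order of growth of the excess, up to a factor $(\log\log v)^{o(1)}$.

\begin{Corollary}
$\displaystyle\liminf_{v\to\infty}\frac{\log t(v)}{\log\log\log v}=1$.
\end{Corollary}

\section{Remarks on Deep Learning and Open Problems}

In \cite{CFM}, the blocks of an SBBD are proposed as substitutes for the random masks of DropConnect \cite{Wan}. For the widths $v$ in Theorem \ref{thm:main}, exact pairwise balance of the connections, with no isolated node, costs only $(\log\log v)^{1+o(1)}$ masks beyond the number of parameters. These widths are far too large for an actual network. The result describes the limit of the method and is not a practical scheme.

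Three questions remain. We do not know whether the factor $\log\log\log v$ can be removed. We do not know the order of $t(v)$ for general $v$, for instance for primes. Finally, Theorem \ref{thm:lower} needs its assumption on efficiency for our proof, and we do not know whether less efficient SBBDs can have bounded excess for arbitrarily large $v$.

\end{document}
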